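# A SHORT PROOF OF THE $L_p$-RATES OF CONVERGENCE FOR STATISTICAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that $T(F_n)-T(F)$ is the sum of a remainder and a centered, non-degenerate $V$-statistic of degree two with square integrable kernel. Ahmad (1983) derived $L_p$-rates of normal approximation, $1\le p\le\infty$, from limit theorems for $U$-statistics and for sums. We give a direct proof, based on adjoining one observation to the sample, which does not use even the classical Berry-Esseen theorem. It yields the rate $n^{-1/2}$ when the projection of the kernel has a third moment and the remainder meets Ahmad's conditions at the scale $n^{-1}$. Without these two restrictions the rate stated by Ahmad can fail, and we prove a corrected one. The argument also applies to non-degenerate $L$-estimates with Lipschitz weights and a finite third moment.

*AMS subject classification:* Primary 60F05; Secondary 62E20, 62G30.

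*Key words and phrases:* $L_p$-rates, statistical functions, $V$-statistic, Stein's method.

## 1. Introduction and the main theorem

Let $X_1,\dots,X_n$ be a random sample from a distribution function (d.f.) $F$, and let a parameter $T(F)$ be estimated by $T(F_n)$, where $F_n$ is the empirical d.f. Boos and Serfling [2] found a uniform rate of normal approximation for $T(F_n)-T(F)$, and Ahmad [1] extended it to $L_p$. These proofs rest on the Fourier-analytic theorem of Callaert and Janssen [3] for $U$-statistics and, for $p<\infty$, on the $L_1$ theorem of Ibragimov [10] for sums.

The simplest earlier route known to us is through Chen and Shao [7]. It takes three separate results: a concentration inequality for intervals with random end points, which compares the statistic with its linear part; the Berry-Esseen theorem for that part; and, for $p<\infty$, its $L_1$ analogue. The exchangeable pair argument of Zhang [11] avoids concentration inequalities but requires a fourth moment.

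In this note one estimate, (1.7), takes the place of all three. Our model is Stein's proof for identically distributed sums, published by Ho and Chen [9] and described in Chen [4], Section 5. From it we take the auxiliary variable $\zeta$, which has the zero-bias law of Goldstein and Reinert [8], and the use of its independence in (1.9). The $L_1$ step is standard for sums [5], and it is known that a zero-biased variable is easy to approximate uniformly ([6], Theorem 3.1). What we add is that, once an extra observation is adjoined, this argument applies to the nonlinear statistic itself, with $\zeta$ independent of the whole statistic. No random intervals then arise, and no theorem on sums is needed.

Write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$, $\Phi$ for the d.f. of a standard normal variable $Z$, and $G_n$ for the d.f. of $n^{1/2}(T(F_n)-T(F))/\sigma$.

**THEOREM 1.1.** *Let $T(F_n)-T(F)=V_n+R_n$, where*

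$$V_n=n^{-2}\sum_{i=1}^n\sum_{j=1}^n h(X_i,X_j),\tag{1.1}$$

*$h$ is symmetric, $Eh(X_1,X_2)=0$, $Eh^2(X_1,X_2)<\infty$ and $Eh^2(X_1,X_1)<\infty$. Put $g(x)=Eh(x,X_2)$ and assume $\sigma^2=4Eg^2(X_1)>0$. Given $\varepsilon_n\ge n^{-1}$, define*

$$b_n=E\big[g^2(X_1)\min(1,n^{-1/2}|g(X_1)|)\big],\qquad r_n=b_n+n^{1/2}\varepsilon_n .$$

(i) *If $P[|R_n|>C\varepsilon_n]=O(r_n)$ for some $C>0$, then*

$$\|G_n-\Phi\|_\infty=O(r_n).\tag{1.2}$$

(ii) *If also $E|R_n|=O(\varepsilon_n)$, then*

$$\|G_n-\Phi\|_p=O(r_n),\qquad 1\le p<\infty .\tag{1.3}$$

*In particular, both rates are $O(\varepsilon_n^{1/2})$ when $E|g(X_1)|^3<\infty$ and $\varepsilon_n=O(n^{-1})$.*

Since $\varepsilon_n^{1/2}\le r_n$, the conditions on $R_n$ follow from those of [1], namely $P[|R_n|>C\varepsilon_n]=O(\varepsilon_n^{1/2})$ and $ER_n^2=O(\varepsilon_n^2)$. Theorem 1.1 of [1], in the text available to us, asserts the rate $\varepsilon_n^{1/2}$ without the two restrictions in our last sentence. **That assertion is false**, and the Appendix shows that neither restriction can simply be dropped. A third moment was presumably intended, since [3] requires one. Remark 1.1 recovers the rate $\varepsilon_n^{1/2}$ for general $\varepsilon_n$ under rescaled conditions on $R_n$.

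The only result quoted in the proof is the elementary bound for Stein's differential equation ([5], Lemmas 2.3 and 2.4). The equation $f'(w)-wf(w)=\psi(w)-E\psi(Z)$ has an absolutely continuous solution such that

- **(S1)** $|f|\le2$, $|f'|\le1$ and $f'$ is 2-Lipschitz, if $\psi$ is 1-Lipschitz;
- **(S2)** $|f|\le1$, $|f'|\le1$ and $|wf(w)|\le1$, if $\psi(w)=I(w\le z)$.

**PROOF.** We begin with an inequality for general statistics. Adjoin an independent observation $X_0$ from $F$. Let $\xi_i=\xi(X_i)$ satisfy $E\xi_i=0$ and $E\xi_i^2=1/n$, and put $S=\xi_1+\dots+\xi_n$. Suppose that

$$W=S+D\ \text{ is a function of }X_1,\dots,X_n,$$

$$W^+=W+\xi_0+\Delta\ \text{ is a symmetric function of }X_0,\dots,X_n .$$

Set

$$\beta=nE[\xi_0^2\min(1,|\xi_0|)]\le 1,\qquad \gamma=n^{-1/2}+E|D|+2(nE\Delta^2)^{1/2},$$

and assume $\gamma<\infty$. We claim that the d.f. $H$ of $W$ satisfies

$$\|H-\Phi\|_p\le 21\beta+10\gamma,\qquad p=1,\ \infty .\tag{1.4}$$

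*(a) The basic estimate.* Let $\zeta$ be independent of all the $X_i$, with law given by $E\psi(\zeta)=nE[\xi_0^2\int_0^1\psi(u\xi_0)\,du]$. Then $E\min(1,|\zeta|)\le\beta$. Take an absolutely continuous $f$ with $|f|,|f'|\le1$. Since $W$ is independent of $\xi_0$ and of $\zeta$,

$$Ef'(W+\zeta)=nE\,\xi_0[f(W+\xi_0)-f(W)]=nE\,\xi_0f(W+\xi_0).\tag{1.5}$$

By symmetry $E\,\xi_if(W^+)$ is the same for $i=0,\dots,n$, so

$$nE\,\xi_0f(W^+)=E\,Sf(W^+).\tag{1.6}$$

Together these give

$$Ef'(W+\zeta)-EWf(W)=nE\,\xi_0[f(W+\xi_0)-f(W^+)]+E\,S[f(W^+)-f(W)]-E\,Df(W).$$

The right side is at most $nE|\xi_0\Delta|+E|S(\xi_0+\Delta)|+E|D|$ in absolute value. As $ES^2=1$, the Cauchy-Schwarz inequality yields

$$|Ef'(W+\zeta)-EWf(W)|\le\gamma .\tag{1.7}$$

*(b) The case $p=1$.* Choose $\psi$ with $\psi'=\operatorname{sign}(\Phi-H)$, and $f$ as in (S1). Then $|f'(W)-f'(W+\zeta)|\le2\min(1,|\zeta|)$. Applying (1.7) to $f/2$, we get

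$$\|H-\Phi\|_1=E\psi(W)-E\psi(Z)=Ef'(W)-EWf(W)\le2\beta+2\gamma .$$

*(c) The case $p=\infty$.* Put $Y=W+\zeta$ and take $f$ as in (S2), so that $P[Y\le z]-\Phi(z)=Ef'(Y)-EYf(Y)$. By (S2),

$$|Yf(Y)-Wf(W)|\le\min\{2,(1+|W|)|\zeta|\}\le(2+|W|)\min(1,|\zeta|).$$

Since $E|W|\le1+\gamma$, independence and (1.7) give

$$\rho:=\sup_z|P[Y\le z]-\Phi(z)|\le\gamma+(3+\gamma)\beta\le3\beta+2\gamma .\tag{1.8}$$

It remains to remove $\zeta$. We may assume $\beta<1/2$, since otherwise (1.4) is trivial for $p=\infty$. Markov's inequality then gives $P[|\zeta|\le2\beta]\ge1/2$. By independence and $\Phi'\le1/2$, for every $t\ge0$,

$$P[|W-z|\le t]\le2P[|Y-z|\le t+2\beta]\le2t+4\beta+4\rho .\tag{1.9}$$

The events $\{W\le z\}$ and $\{Y\le z\}$ can differ only if $|W-z|\le|\zeta|$. Conditioning on $\zeta$ in (1.9), we obtain

$$|H(z)-\Phi(z)|\le\rho+E\min(1,\,2|\zeta|+4\beta+4\rho)\le6\beta+5\rho .$$

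With (1.8), this proves (1.4).

*(d) The $V$-statistic.* Use the Hoeffding decomposition

$$\xi_i=\frac{2g(X_i)}{\sigma n^{1/2}},\qquad \eta_{ij}=\frac{h(X_i,X_j)-g(X_i)-g(X_j)}{\sigma n^{3/2}} .$$

Then $W=n^{1/2}V_n/\sigma$ equals $S+D$ with $D=\sum_{i,j=1}^n\eta_{ij}$. Let $W^+=\sum_{i=0}^n\xi_i+\sum_{i,j=0}^n\eta_{ij}$, so that $\Delta=\eta_{00}+2\sum_{j=1}^n\eta_{0j}$.

Every $\eta_{ij}$ has second moment $O(n^{-3})$. Those with $i<j$ are orthogonal, because $E(\eta_{ij}\mid X_i)=E(\eta_{ij}\mid X_j)=0$. Hence $E|D|=O(n^{-1/2})$ and $E\Delta^2=O(n^{-2})$. Thus $\gamma=O(n^{-1/2})$, while $\beta=O(b_n)$. By (1.4), $\|H-\Phi\|_p=O(r_n)$ for $p=1,\infty$.

*(e) The remainder.* Here $G_n$ is the d.f. of $W+n^{1/2}R_n/\sigma$. With $t=Cn^{1/2}\varepsilon_n/\sigma$ and $\pi_n=P[|R_n|>C\varepsilon_n]$, we have $H(x-t)-\pi_n\le G_n(x)\le H(x+t)+\pi_n$. Therefore

$$\|G_n-\Phi\|_\infty\le\|H-\Phi\|_\infty+t+\pi_n,$$

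which gives (i). As in [1],

$$\|G_n-H\|_1\le E\int\big|I(W+n^{1/2}R_n/\sigma\le x)-I(W\le x)\big|\,dx=n^{1/2}E|R_n|/\sigma .$$

This gives (ii) for $p=1$, and $\|\cdot\|_p\le\max(\|\cdot\|_1,\|\cdot\|_\infty)$ gives the other values of $p$. The last assertion follows from $b_n\le n^{-1/2}E|g(X_1)|^3$. ∎

*Remark 1.1.* Apply the theorem with $(\varepsilon_n/n)^{1/2}$ in place of $\varepsilon_n$. If $b_n=O(\varepsilon_n^{1/2})$ and $P[n^{1/2}|R_n|>C\varepsilon_n^{1/2}]=O(\varepsilon_n^{1/2})$, then $\|G_n-\Phi\|_\infty=O(\varepsilon_n^{1/2})$. If also $nER_n^2=O(\varepsilon_n)$, the same rate holds for every $p\ge1$. For $\varepsilon_n=n^{-1}$ these conditions on $R_n$ are exactly those of [1]. Note also that $b_n=O(n^{-\delta/2})$ whenever $E|g(X_1)|^{2+\delta}<\infty$, $0<\delta\le1$.

*Remark 1.2.* On the diagonal it is enough that $E|h(X_1,X_1)|<\infty$. Step (d) still gives $E|D|=O(n^{-1/2})$ and $E(\Delta-\eta_{00})^2=O(n^{-2})$. Define $\gamma$ with $\Delta-\eta_{00}$ in place of $\Delta$, and in step (a) use

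$$|f(x+\eta_{00})-f(x)|\le2\min(1,|\eta_{00}|),\qquad |\xi_0|\min(1,|\eta_{00}|)\le|\eta_{00}|+\xi_0^2\min(1,|\xi_0|).$$

As $\eta_{00}$ is independent of $S$, (1.7) holds with $\gamma$ increased by $2\beta+(2n+2)E|\eta_{00}|=O(r_n)$. The rest of the proof is unchanged.

## 2. Application to $L$-estimates

Let $T(F)=\int_0^1F^{-1}(u)J(u)\,du$, and put

$$\alpha(y)=-\int[I(y\le x)-F(x)]J(F(x))\,dx,\qquad \sigma^2=E\alpha^2(X_1).$$

Inequality (1.4) applies to $T(F_n)$ directly, without the second-order expansion used in [1] and [2]. The next result covers Condition B of [1], with the moment there taken to be the third. For $p=\infty$ it is contained in Theorem 3.3 of [7]. We do not treat Condition A of [1], which concerns trimmed weights without moment assumptions.

**THEOREM 2.1.** *If $J$ is Lipschitz on $[0,1]$, $E|X_1|^3<\infty$ and $\sigma>0$, then*

$$\|G_n-\Phi\|_p=O(n^{-1/2}),\qquad 1\le p\le\infty .\tag{2.1}$$

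**PROOF.** Take $\xi_i=\alpha(X_i)/(\sigma n^{1/2})$. Since $|\alpha(y)|\le\|J\|_\infty E|y-X_1|$, we have $\beta=O(n^{-1/2})$. For a d.f. $G$ with finite mean, Fubini's theorem gives $T(G)-T(F)=-\int\!\int_{F(x)}^{G(x)}J(u)\,du\,dx$. Hence $W=n^{1/2}(T(F_n)-T(F))/\sigma$ equals $S+Q(F_n)$, where

$$Q(G)=-\frac{n^{1/2}}{\sigma}\int\!\int_{F(x)}^{G(x)}[J(u)-J(F(x))]\,du\,dx .$$

Let $F^+$ be the empirical d.f. of $X_0,\dots,X_n$, and put $W^+=S+\xi_0+Q(F^+)$. Then $D=Q(F_n)$ and $\Delta=Q(F^+)-Q(F_n)$. For a constant $c$ not depending on $n$,

$$|D|\le cn^{1/2}\!\int(F_n-F)^2dx,\qquad |\Delta|\le cn^{1/2}\!\int|F^+-F_n|\big(|F^+-F_n|+|F_n-F|\big)dx .$$

Write $q=F(1-F)$. At each $x$ the binomial moments give $E(F_n-F)^2=q/n$ and $E(F_n-F)^4\le q/n^2$. Since $F^+-F_n=[I(X_0\le x)-F_n]/(n+1)$, also $E(F^+-F_n)^4\le16q/n^4$. The Minkowski and Cauchy-Schwarz inequalities now yield

$$E|D|\le cn^{-1/2}\int q\,dx,\qquad (E\Delta^2)^{1/2}\le6cn^{-1}\int q^{1/2}dx .$$

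Both integrals are finite, because $q(x)\le\min(1,|x|^{-3}E|X_1|^3)$. So $\gamma=O(n^{-1/2})$, and (2.1) follows from (1.4) and interpolation. ∎

## Appendix

We show why the statement in [1] has to be corrected. In both examples $h(x,y)=(x+y)/2$, so that $V_n$ is the sample mean.

THE RESTRICTION ON $\varepsilon_n$. Let $F=\Phi$, and let $\varepsilon_n\ge n^{-1}$ tend to zero. Define $T(G)=\int x\,dG+\varepsilon_m$ if $G$ is uniform on exactly $m$ points, and $T(G)=\int x\,dG$ otherwise. Then $\sigma=1$ and $R_n=\varepsilon_n$ almost surely, so all the hypotheses of [1] hold with $C=1$. But $G_n(x)=\Phi(x-n^{1/2}\varepsilon_n)$, whence

$$\|G_n-\Phi\|_\infty=2\Phi(n^{1/2}\varepsilon_n/2)-1,\qquad \|G_n-\Phi\|_1=n^{1/2}\varepsilon_n .$$

Neither is $O(\varepsilon_n^{1/2})$ unless $n\varepsilon_n$ is bounded. The example also shows that the term $n^{1/2}\varepsilon_n$ in $r_n$ cannot be improved.

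THE MOMENT CONDITION. Let $T$ be the mean, so that $R_n=0$, and take $\varepsilon_n=n^{-1}$. Let $F$ have density proportional to $|x|^{-13/4}I(|x|\ge1)$, which has finite variance. By Theorem 3.1 of Ibragimov [10], a uniform rate $O(n^{-\delta/2})$, $0<\delta<1$, for the normalized sums requires $E[X_1^2I(|X_1|>t)]=O(t^{-\delta})$. Here this expectation is a positive multiple of $t^{-1/4}$ for $t\ge1$. Hence $\|G_n-\Phi\|_\infty$ is not even $O(n^{-1/4})$.
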